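\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cost}{c}
\newcommand{\pmin}{\phi^{\min}}
\newcommand{\phat}{\hat{\phi}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calQ}{\mathcal{Q}}

\begin{document}

\title{Strong Equilibria in Bidding for Complex Projects:\\ a Sharp Threshold for Hourly Salaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client collects asking salaries from agents and hires the cheapest team that can complete her project. Skowron, Rzadca and Datta proved that this game has a Strong Nash Equilibrium (SNE) when agents are paid per project, and that it may have none when they compete for hourly salaries. We find the threshold between these two results. Define an agent's \emph{flexibility} as one minus the ratio of her shortest to her longest positive working time. With rational salaries and suitable tie-breaking, every feasible instance has an equilibrium that resists all coalitions of total flexibility below~$1$. With integer salaries this holds up to an additive error. Every total above~$1$ allows instances without even an approximate SNE. If the flexibilities of all agents sum to less than~$1$, a rational SNE and its tie-breaking can be found in polynomial time with a cheapest-team oracle; above~$1$, deciding existence is NP-hard. For project salaries we find an exact integer SNE with an optimal number of oracle calls, which answers a question of the same authors.
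\end{abstract}

\section{Introduction}

Suppose that a developer is choosing subcontractors for a building. Each of them quotes a rate per hour, but the number of hours depends on who else is hired: an electrician finishes sooner next to one crew than next to another. An electrician who raises her rate may thus keep her job and cost somebody else theirs, because the developer switches to a team that needs less of her time. This cannot happen when everybody quotes a price for the whole job. We ask how much of this interdependence a market can bear before its equilibria disappear.

With prices for the whole job, this is the first-price auction for \emph{hiring a team}. Immorlica, Karger, Nikolova and Sami~\cite{IKNS} showed that it has strong $\varepsilon$-Nash equilibria. Related existence results are known for menu auctions~\cite{BW} and for single-item sellers facing one buyer~\cite{BNP}. Karlin, Kempe and Tamir~\cite{KKT} used the cheapest equilibrium as a benchmark for truthful mechanisms. Elkind, Goldberg and Goldberg~\cite{EGG} proved that this benchmark is NP-hard to compute, whereas the most expensive equilibrium solves a linear program.

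Skowron, Rzadca and Datta~\cite{SRD} call this setting the \emph{project salary} model. They prove that, with integer salaries and a budget, it has an exact Strong Nash Equilibrium (SNE) whenever some team is feasible, and that every SNE hires the cheapest team~\cite[Theorem~2]{SRD}. They leave open how to find such an equilibrium efficiently. They also introduce the \emph{hourly salary} model, in which agents want the highest possible rate, and give an instance of it without an SNE~\cite[Proposition~13]{SRD}. We know of no earlier existence theorem for this auction with hourly salaries.

We extend both parts of their theorem to hourly salaries. If agent $i$, whenever hired, works between $\ell_i$ and $h_i$ hours, we call $\delta_i=1-\ell_i/h_i$ her \emph{flexibility}. Our main result (Theorem~\ref{thm:main}) is that, with rational salaries and a suitable tie-breaking order, one profile resists all coalitions of total flexibility below~$1$. A single agent always has flexibility below~$1$, so this profile is a pure Nash equilibrium. With project salaries every coalition has flexibility~$0$, so it is an SNE. Every such equilibrium achieves at least a $1-\max_i\delta_i$ fraction of the optimal surplus. With integer salaries and any tie-breaking order, existence holds up to an additive error that depends only on the working times, and holds exactly if all flexibilities are zero.

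The constant $1$ is optimal: for \emph{any} rational flexibilities with a larger sum there is an instance in which every profile lets some coalition multiply its payoffs by as large a factor as we like (Theorem~\ref{thm:sharp}). The computational complexity changes at the same point. Table~\ref{tab:summary} collects the results. The hardness proofs and two examples are in the appendix.

\begin{table}[t]
\small
\caption{Overview of the results, for instances with a feasible team. We write $\delta(S)$ for the total flexibility of a set $S$, and $N$ for the set of all agents. A stable profile resists all coalitions with $\delta(S)<1$ (Definition~\ref{def:stable}). The mark $\Diamond$ stands for rational salaries and a suitably chosen tie-breaking order. Algorithms use a cheapest-team oracle; the completeness and hardness results concern explicitly listed schedules. Existence in the first row was known for project salaries~\cite{SRD}.}
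\label{tab:summary}
\begin{center}
\begin{tabular}{l|l|l|l}
Flexibility & Concept & Existence & Complexity\\ \hline
$\delta(N)=0$ & integer SNE & Always & team size${}+1$ calls, optimal\\
$\delta(N)<1$ & SNE & Always $\Diamond$ & polynomial $\Diamond$\\
$\delta(T)<1$ for each team $T$ & SNE & Always $\Diamond$ & in PPAD $\Diamond$\\
arbitrary & stable profile & Always $\Diamond$ & PPAD-complete $\Diamond$\\
$\delta(N)>1$ & SNE & Not always & existence is NP-hard
\end{tabular}
\end{center}
\end{table}

\section{Bidding for Hourly Salaries: a Formal Model}\label{sec:model}

We use the centralized game of~\cite{SRD}. There is a set $N=\{1,\dots,n\}$ of agents. Agent $i$ has a \emph{minimal salary} $\pmin_i$, and the client has a \emph{budget} $v$; all of these are positive integers. The project can be completed according to any of finitely many \emph{schedules}. A schedule is a nonzero vector $x\in\mathbb{Z}_{\ge0}^N$ of working times, and its \emph{team} is $N_x=\{i:x_i>0\}$. The project salary model is the case in which all schedules are $0/1$ vectors.

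Each agent asks a salary $\phi_i\ge\pmin_i$. Salaries are either integers or rational numbers; a statement that mentions neither holds for both. At the profile $\phi$, the schedule $x$ costs $\cost(x,\phi)=x\cdot\phi$. We represent hiring nobody by $\bot$, the zero vector with $\cost(\bot,\phi)=v$. The schedules and $\bot$ are the client's \emph{options}.

Ties are broken by a \emph{priority order}, a fixed strict order on the options in which $\bot$ is last (\cite{SRD} orders teams lexicographically). An option \emph{beats} another if it costs less, or costs the same and comes earlier. The option $x$ that beats all others is \emph{chosen}. Each $i\in N_x$ is then \emph{hired} and has payoff $\phi_i$; the other agents have payoff $0$. Throughout, we assume that there is a feasible team, that is, some schedule costs at most $v$ at $\pmin$. The \emph{surplus} of a schedule $x$ is $v-\cost(x,\pmin)$.

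Let $\ell_i$ and $h_i$ be the smallest and the largest positive value of $x_i$ over all schedules (both are $1$ if $i$ is in no team). Put
\[
\delta_i=1-\frac{\ell_i}{h_i},\qquad \delta(S)=\sum_{i\in S}\delta_i,\qquad H=\sum_{i\in N}h_i .
\]
We use the same notation $u(S)=\sum_{i\in S}u_i$ for other vectors. An agent with $\delta_i=0$ is \emph{rigid}.

A \emph{deviation} from $\phi$ consists of a nonempty set $S$ of agents and a profile $\phi'$ that agrees with $\phi$ outside $S$. It is \emph{profitable} if the payoff of every member of $S$ strictly increases. A profile is an \emph{SNE} if it has no profitable deviation, and a \emph{$k$-strong equilibrium} if it has none with $|S|\le k$.

\begin{definition}\label{def:stable}
The \emph{raisers} of a deviation are the agents in $R=\{i:\phi'_i>\phi_i\}$. A profile is \emph{stable} if it has no profitable deviation with $\delta(R)<1$.
\end{definition}

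Deviators who do not raise their salaries are not counted, so a stable profile resists any number of agents who undercut. Every stable profile is a Nash equilibrium. The members of a profitable deviation all belong to the newly hired team. Hence, if $\delta(N_x)<1$ for every schedule $x$, the stable profiles are exactly the SNEs.

As in~\cite{SRD}, our algorithms reach the schedules through an oracle for \textsc{Find Cheapest Feasible Team} (\textsc{FCFT}). Given positive salaries and a budget, it returns the chosen option; rational queries can be scaled to integer ones. The numbers $v$, $\pmin_i$, $\ell_i$ and $h_i$ are given in binary.

\section{Existence of Equilibria}\label{sec:existence}

We first prove the main theorem, and then show that its threshold cannot be raised.

\subsection{Coalitions Below the Threshold}

\begin{theorem}\label{thm:main}
Every instance of the hourly salary model with a feasible team has the following properties.
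\begin{enumerate}
\item[(i)] With rational salaries, there is a stable profile for some priority order. If every team has total flexibility below $1$, this profile is an SNE.
\item[(ii)] With integer salaries and any priority order, there is a profile such that every profitable deviation with $\delta(R)<1$ includes a currently hired agent, and no deviator $i$ raises her salary by more than $H/(h_i(1-\delta(R)))$. If all agents are rigid, there is an exact SNE.
\item[(iii)] Every stable profile hires a schedule whose surplus is at least $1-\max_i\delta_i$ times the largest surplus. If all agents are rigid, it hires the schedule chosen at $\pmin$.
\end{enumerate}
\end{theorem}

For $0/1$ schedules, parts (ii) and (iii) give Theorem~2 of~\cite{SRD}. The proof there fixes the cheapest team and raises its salaries as far as possible. With flexible agents we do not know the equilibrium team in advance, so we look for the team and the salaries together. Our target is the following notion, which for project salaries and $s=0$ corresponds to the equilibrium conditions of~\cite{KKT}.

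\begin{definition}\label{def:tight}
Let $s\ge0$. A profile $\phi$ and a schedule $x$ form an \emph{$s$-tight pair} if (a)~$x$ has minimum cost at $\phi$ among all options, (b)~$\phi_i=\pmin_i$ for all $i\notin N_x$, and (c)~for every agent $i$ there is an option $y^i$ with $y^i_i=0$ and $\cost(y^i,\phi)\le\cost(x,\phi)+s$.
\end{definition}

\begin{lemma}\label{lem:tight}
Let $(\phi,x)$ be $s$-tight and let $x$ be chosen at $\phi$. In every profitable deviation the vector $d=\phi'-\phi$ is nonnegative and nonzero, and
\[
(1-\delta(R))\,\max_i h_id_i\le s .
\]
\end{lemma}
\begin{proof}
A hired deviator gains only by asking more, and by (b) no other agent can ask less. Thus $d\ge0$, and $d\neq0$ because payoffs change. Let $z$ be chosen at $\phi'$; then $R\subseteq N_z$. Let $j$ maximize $h_jd_j$ and let $p=\cost(x,\phi)$. By (a) and (c),
\begin{equation}\label{eq:key}
p+\sum_{i\in R}\ell_id_i\;\le\;\cost(z,\phi')\;\le\;\cost(y^j,\phi')\;\le\;p+s+\sum_{i\in R}h_id_i-h_jd_j .
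\end{equation}
Therefore $h_jd_j-s\le\sum_{i\in R}\delta_ih_id_i\le\delta(R)\,h_jd_j$.
\end{proof}

\begin{lemma}\label{lem:sperner}
For every priority order and every integer $q\ge1$ there is a profile of multiples of $1/q$ that forms an $(H/q)$-tight pair with its chosen option.
\end{lemma}
\begin{proof}
Consider the simplex of real vectors $\phi$ with $\beta_0,\dots,\beta_n\ge0$, where $\beta_i=\phi_i-\pmin_i$ for $i\in N$ and $\beta_0=v-\sum_{i\in N}\beta_i$. We use Kuhn's triangulation~\cite{Kuhn} with step $1/q$. Its vertices are the points of the simplex whose coordinates are multiples of $1/q$, and two vertices of one cell differ by at most $1/q$ in each coordinate.

Label a vertex $\phi$ with the smallest agent $i$ who has $\beta_i>0$ and is not hired at $\phi$. If there is no such agent, use the label $0$. We claim that at a vertex labelled $0$ a schedule is chosen and $\beta_0>0$. For $\phi=\pmin$ this holds because there is a feasible team. Otherwise some agent has $\beta_i>0$, and all such agents are hired. So a schedule $x$ is chosen, and $\sum_{i\in N}\beta_i<\phi(N_x)\le\cost(x,\phi)\le v$.

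Thus each label $i\in\{0,\dots,n\}$ is used only where $\beta_i>0$. By Sperner's lemma some cell has vertices $\phi^0,\dots,\phi^n$ with labels $0,\dots,n$. Let $x$ be chosen at $\phi^0$, and let $y^i$ be chosen at $\phi^i$ for $i\in N$. Then $(\phi^0,x)$ satisfies (a) and (b), and $y^i_i=0$. Since $\cost(y^i,\phi^i)\le\cost(x,\phi^i)$, we get
\[
\cost(y^i,\phi^0)-\cost(x,\phi^0)\le(y^i-x)\cdot(\phi^0-\phi^i)\le H/q .\qedhere
\]
\end{proof}

For a profile $\phi$, let $\phat$ be obtained by lowering every agent who is not hired to her minimal salary.

\begin{lemma}\label{lem:lower}
If $\phi$ is stable and $x$ is chosen at $\phi$, then $x$ is chosen at $\phat$, and $x\neq\bot$.
\end{lemma}
\begin{proof}
Suppose that $z\ne x$ is chosen at $\phat$. Obtain $\phi'$ from $\phi$ by lowering only the agents of $S=N_z\setminus N_x$. The option $z$ costs the same at $\phi'$ as at $\phat$, and every other option costs at least as much, so $z$ is chosen at $\phi'$. Hence $\phi'\ne\phi$, the set $S$ is nonempty, and it has a profitable deviation without raisers. This is a contradiction. Finally, $x=\bot$ would give $\phat=\pmin$, where $\bot$ is not chosen.
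\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For a fixed tuple $(x,y^1,\dots,y^n)$ with $y^i_i=0$, minimizing $s\ge0$ over $\phi\ge\pmin$ subject to (a)--(c) is a rational linear program. There are finitely many tuples. Choose $q$ so that $H/q$ is smaller than every positive optimum of these programs. Lemma~\ref{lem:sperner} yields a tuple with optimum at most $H/q$, and hence with optimum $0$. So there is a rational $0$-tight pair $(\phi,x)$. Under any order that puts $x$ first, $x$ is chosen at $\phi$, and $\phi$ is stable by Lemma~\ref{lem:tight}.

(ii) Take the pair $(\phi,x)$ from Lemma~\ref{lem:sperner} with $q=1$. Lemma~\ref{lem:tight} bounds the raises. If no hired agent deviates, then the cost of $x$ is unchanged and no cost falls, so $x$ stays chosen and nobody gains. The exact SNE for rigid agents is constructed in Theorem~\ref{thm:rigid}.

(iii) Let $x$ be chosen at a stable profile $\phi$. Put $\delta^*=\max_i\delta_i$, $d=\phat-\pmin$ and $p=\cost(x,\phat)$. The vector $d\ge0$ vanishes outside $N_x$, so $(1-\delta^*)\,y\cdot d\le x\cdot d$ for every option $y$. By Lemma~\ref{lem:lower}, $p\le\cost(y,\pmin)+y\cdot d$. Hence
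\[
(1-\delta^*)\bigl(p-\cost(y,\pmin)\bigr)\le x\cdot d=p-\cost(x,\pmin).
\]
Adding $(1-\delta^*)(v-p)\le v-p$ gives the bound on the surplus. If $\delta^*=0$, then moving from $\phat$ to $\pmin$ lowers the cost of $x$ at least as much as that of any other option, so $x$ stays chosen.
\end{proof}

The order in (i) cannot be arbitrary, even with project salaries. Let either of two agents, with minimal salaries $1$ and $2$, be able to do the project alone, and let $v=3$. If ties favor the second agent, there is no Nash equilibrium in rational salaries, as usual in Bertrand competition. The qualifications in (ii) and (iii) are needed too.

\begin{proposition}\label{prop:examples}
With integer salaries there are instances with arbitrarily small $\delta(N)>0$ and no stable profile. The factor $1-\max_i\delta_i$ in Theorem~\ref{thm:main}(iii) is optimal, even for the best stable profile.
\end{proposition}

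\subsection{Coalitions Above the Threshold}\label{sec:above}

\begin{theorem}\label{thm:sharp}
Let $\delta_1,\dots,\delta_k\in[0,1)$ be rational numbers with sum greater than $1$, and let $\alpha\ge2$ be an integer. There is an instance with a feasible team, with $k$ agents of these flexibilities and two rigid agents, in which, however ties are broken, every profile has
\begin{enumerate}
\item[(i)] a profitable deviation in which each deviator gets at least $\alpha$ times her former payoff, and
\item[(ii)] a profitable deviation by at most $k$ agents.
\end{enumerate}
\end{theorem}

We describe the construction in a form that we will reuse for NP-hardness. Let $K=\{1,\dots,k\}$, and note that $k\ge2$. Choose a positive integer $h$ such that all $\ell_i=(1-\delta_i)h$ are integers. Write $\ell=(\ell_i)_{i\in K}$ and $L=\ell(K)$. For $u\in\mathbb{R}^K_{\ge0}$ let
\[
g(u)=\sum_{i\in K}(h-\ell_i)u_i-h\max_{i\in K}u_i,\qquad \mu=\max\{g(u):u\ge0,\ \ell\cdot u=1\}.
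\]
The function $g$ is positively homogeneous and $g(\mathbf 1)=h(\delta(K)-1)>0$. Thus $\mu>0$, and $g(u)\le\mu\,\ell\cdot u$ for all $u\ge0$. The number $\mu$ is rational, being the value of a linear program. Put
\[
D=\mu\bigl((\alpha+1)L+2\bigr)+h(\alpha+1).
\]

The construction takes a family $\calT$ of sets of further agents and two integers $\tau\ge1$ and $F\ge\tau+D$. The agents of $K$ have minimal salary $1$, and one more agent $e$ has minimal salary $F$. There are two kinds of schedules:
\begin{itemize}
\item in $y^{j,T}$, for $j\in K$ and $T\in\calT$, the agents of $K\setminus\{j\}$ work $h$ hours each and the agents of $T$ work one hour each;
\item in $z$, each $i\in K$ works $\ell_i$ hours and $e$ works one hour.
\end{itemize}
The budget $v$ is the largest integer strictly below $F+(F-\tau)/\mu$; in particular $v>F$. The agents of $K$ have the prescribed flexibilities, and all others are rigid. Let $P(\phi)=\min_{T\in\calT}\phi(T)$, and let $\phi_K$ be the restriction of $\phi$ to $K$. Then
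\begin{equation}\label{eq:gap}
\min_{j,T}\cost(y^{j,T},\phi)-\cost(z,\phi)=P(\phi)-\phi_e+g(\phi_K).
\end{equation}
By raising their salaries together, the agents of $K$ push the client towards $z$. The budget lets them succeed only if the sets in $\calT$ are expensive enough.

\begin{lemma}\label{lem:gadget}
(A) If $P(\phi)\le\tau$ and $\cost(z,\phi)\le v$, then some $y^{j,T}$ costs strictly less than $z$.
(B) If $P(\phi)>\tau+D$, then $K\cup\{e\}$ can make $z$ the unique cheapest option, with $e$ asking $F$ and each agent of $K$ asking an integer salary of at least $\alpha$.
\end{lemma}
\begin{proof}
(A) We have $\ell\cdot\phi_K\le v-F<(F-\tau)/\mu$. So $g(\phi_K)<F-\tau$, and~\eqref{eq:gap} is negative.

(B) Let $u^*$ attain $\mu$ and let $t=(F-\tau)/\mu-(\alpha+1)L-2\ge0$. Agent $i\in K$ asks $u_i=\lceil tu^*_i\rceil+\alpha$. Then $z$ costs at most $F+t+(\alpha+1)L<v$. Also $g(u)\ge t\mu-h(\alpha+1)=F-\tau-D$, so~\eqref{eq:gap} is positive.
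\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\calT=\{\{a\}\}$ for an agent $a$ with minimal salary $1$, and write $y^j$ for $y^{j,\{a\}}$. Let $\tau=1$ and take $F$ sufficiently large; note that $v-F$ grows without bound with $F$. The schedules $y^j$ are then within the budget at $\pmin$. Fix a profile $\phi$. In the following three cases at most $k$ agents, all with payoff zero, can get hired, which proves both claims.

\emph{The schedule $z$ is chosen.} Agent $a$ asks $1$ and is hired by Lemma~\ref{lem:gadget}(A).

\emph{Nobody is hired.} If some $j\in K$ asks more than $1$, then $a$ and $K\setminus\{j\}$ ask $1$, and $y^j$ becomes the unique cheapest option. Otherwise $a$ alone asks $1$ and is hired.

\emph{Some $y^j$ is chosen and some $i\in K\setminus\{j\}$ asks more than $1$.} Agent $j$ asks $1$. Now $y^i$ costs strictly less than $y^j$ and $\bot$, the only options without $j$, so $j$ is hired.

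It remains to treat the case in which $y^j$ is chosen and all of $K\setminus\{j\}$ ask $1$. Then $y^j$ costs $\phi_a+h(k-1)$. For (i), if $\phi_a>1+D$ we apply Lemma~\ref{lem:gadget}(B). Otherwise $a$ asks $\alpha\phi_a$. She stays hired, because $y^j$ still costs less than $F$, while $z$ and $\bot$ cost more.

For (ii), suppose first that $\phi_a+h(k-1)>F+L$. Then $j$ and $e$ ask their minimal salaries, and $z$ becomes the unique cheapest option. So let $\phi_a+h(k-1)\le F+L$. If $\phi_e>\phi_a+hk$, then $a$ can raise her salary by $1$ and $y^j$ remains cheaper than $z$ and $\bot$. Otherwise $\phi_e\le\phi_a+hk\le F+L+h$. Let all agents of $K$ ask $t$, the smallest integer $t\ge2$ with $t\,g(\mathbf 1)>hk$. Then~\eqref{eq:gap} is positive and $z$ costs at most $F+L+h+tL<v$. So $z$ is chosen and all agents of $K$ gain.
\end{proof}

\begin{corollary}
Let $k\ge2$, and consider the instances with a feasible team in which $h_i\le\rho\,\ell_i$ for all $i$. If $\rho<k/(k-1)$, each of them has a $k$-strong equilibrium in rational salaries for some priority order. If $\rho>k/(k-1)$, one of them has no $k$-strong equilibrium, however ties are broken.
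\end{corollary}
\begin{proof}
In the first case every $\delta_i$ is below $1/k$, and Theorem~\ref{thm:main}(i) applies. In the second, use Theorem~\ref{thm:sharp}(ii) with all $\delta_i$ equal to a rational number in $(1/k,\,1-1/\rho]$.
\end{proof}

At the threshold itself only ties matter. If $s=0$ and $\delta(R)=1$, then all terms in~\eqref{eq:key} are equal, so $y^j$ is also a cheapest option at $\phi'$. Suppose that tie-breaking may depend on the bids, in the spirit of Simon and Zame~\cite{SZ}. The client can then choose $x$ at $\phi$, and elsewhere prefer a cheapest option (possibly $\bot$) that omits a raiser. Under this rule the profile from Theorem~\ref{thm:main}(i) resists all deviations with $\delta(R)\le1$. Theorem~\ref{thm:sharp} covers such rules as well.

\section{Finding Equilibria}\label{sec:finding}

\subsection{Rigid Agents}

For project salaries, \cite[Proposition~3]{SRD} uses $O(n^3\log(nv))$ oracle calls and needs rational salaries. We solve the integer problem left open there. Raising the winners' bids until none can go higher is a familiar idea (see~\cite{IKNS}). We show that one call per winner gives an exact equilibrium, and that this cannot be improved.

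\begin{theorem}\label{thm:rigid}
Suppose that all agents are rigid and salaries are integers, and fix any priority order. An SNE exists and can be found with $k+1$ calls to \textsc{FCFT}, where $k$ is the size of the team chosen at $\pmin$. For each $k\ge1$, every deterministic algorithm that learns about the schedules only through \textsc{FCFT} needs $k+1$ calls in the worst case, even with project salaries.
\end{theorem}
\begin{proof}
Start with $\phi=\pmin$ and find the chosen schedule $x$. Process the agents $i\in N_x$ one by one. A call with $\phi_i$ replaced by $v+1$ returns the option $y^i$ that beats all other options without $i$. Raise $\phi_i$ to the largest integer at which $x$ still beats $y^i$. All schedules that use $i$ become more expensive by the same amount, so $x$ stays chosen.

Suppose that the final profile has a profitable deviation $\phi+d$, at which $z$ is chosen. As in Lemma~\ref{lem:tight}, $d\ge0$ and $\emptyset\ne R\subseteq N_z$. By rigidity $z\cdot d=\sum_ih_id_i\ge x\cdot d$, so $x$ would still beat $z$ if they were different. Thus $z=x$ and $R\subseteq N_x$. Take $i\in R$. Just after $i$ was processed, raising $\phi_i$ by $1$ would have made $y^i$ beat $x$. All later raises, including those in $d$, are made by members of $N_x$, and so they cannot decrease the cost of $x$ minus the cost of $y^i$. Since $d_i\ge1$, the option $y^i$ beats $x$ at $\phi+d$, a contradiction.

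For the lower bound take $k+1$ agents with minimal salary $1$, let the teams be all sets of $k$ agents, and let $v=2k+1$. In an SNE the hired agents ask $1$, by Lemma~\ref{lem:lower}. The remaining agent asks at most $2$, since otherwise a hired agent could ask $2$. If the algorithm makes at most $k$ calls, some team $N\setminus\{i\}$ is never returned. Deleting this team changes no answer, and hence does not change the output. But now $i$ is in every team, and every team costs at most $2k$, so $i$ gains by asking $1$ more.
\end{proof}

\subsection{Flexible Agents}

With flexible agents, the profiles that satisfy conditions (a) and (b) of Definition~\ref{def:tight} form a union of polyhedra, one for each schedule. Below the threshold we can avoid searching through this union. One linear program, with a suitable objective, finds a $0$-tight profile without being told the team.

\begin{theorem}\label{thm:lp}
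Suppose that $\delta(N_x\cup\{i\})<1$ for every schedule $x$ and agent $i$; this holds in particular if $\delta(N)<1$. With rational salaries, one can find in polynomial time, using the \textsc{FCFT} oracle, a profile $\phi$ and a schedule $x$ such that $\phi$ is an SNE for every priority order that puts $x$ first.
\end{theorem}
\begin{proof}
Let $\gamma=1/(2n\prod_ih_i)$. Every $\delta(A)$ is a multiple of $1/\prod_ih_i$, so $\delta(A)<1$ implies $\delta(A)+n\gamma<1$. Put $w_i=(1-\gamma)\ell_i$ and consider the program
\[
\text{maximize } p-w\cdot\phi\quad\text{subject to}\quad \phi\ge\pmin,\quad p\le\cost(y,\phi)\ \text{ for every option } y .
\]
It is feasible, and it is bounded because $p\le v$. Its constraints have polynomial encoding length, and \textsc{FCFT} separates them. Thus the ellipsoid method~\cite{GLS} finds a rational optimum $(p,\phi)$ in polynomial time. Let $M=\{i:\phi_i>\pmin_i\}$.

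By complementary slackness, an optimal dual solution gives a probability distribution on the options of minimum cost at $\phi$, such that a random option $y$ satisfies
\[
\mathbb{E}[y_i]\le w_i\ \text{ for all } i,\qquad \mathbb{E}[y_i]=w_i\ \text{ for } i\in M .
\]
Since $w_i<\ell_i$, the inequality shows that every agent is absent from some option of minimum cost. This is condition (c) with $s=0$.

For $i\in M$, the equality gives $\Pr[y_i>0]\ge w_i/h_i\ge1-\delta_i-\gamma$. By the union bound, every nonempty $A\subseteq M$ with $\delta(A)<1$ is contained in the team of a schedule of minimum cost. Now add the agents of $M$ one at a time, starting from $A=\emptyset$. If $A$ is contained in a team, then $\delta(A\cup\{i\})<1$ by assumption, so $A\cup\{i\}$ is contained in the team of a schedule of minimum cost. It follows that $\delta(M)<1$ and that $M\subseteq N_x$ for some schedule $x$ of minimum cost. (For $M=\emptyset$ this holds because there is a feasible team.) The pair $(\phi,x)$ is $0$-tight, so by Lemma~\ref{lem:tight} the profile $\phi$ is an SNE when $x$ comes first.

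One more call finds such an $x$. Let $q$ be a common denominator of $\phi$, and lower each $\phi_i$ with $i\in M$ by $1/(2nqh_i)$. Every cost falls by less than $1/q$. So the oracle returns an option that has minimum cost at $\phi$ and, among these, maximizes $\sum_{i\in M}y_i/h_i$. This sum is at least $|M|-\delta(M)>|M|-1$ if $M\subseteq N_y$, and at most $|M|-1$ otherwise.
\end{proof}

Above the threshold, two flexible agents already make the problem hard.

\begin{theorem}\label{thm:np}
Fix rational $\delta_1,\dots,\delta_k\in[0,1)$ with sum greater than $1$. Deciding whether an SNE exists is NP-hard for instances with explicitly listed schedules in which $k$ agents have these flexibilities and all others are rigid. This holds for integer and for rational salaries, whether the priority order is part of the input or may be chosen.
\end{theorem}

The stable profile of Theorem~\ref{thm:main}(i) exists in such instances too. In general, however, finding one is as hard as the fixed-point problem used in our proof.

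\begin{theorem}\label{thm:ppad}
With rational salaries and explicitly listed schedules, finding a priority order together with a stable profile is PPAD-complete. For every fixed integer $m\ge2$, hardness holds even if no working time exceeds $m$ and no flexibility exceeds $1/m$.
\end{theorem}

Here membership means a polynomial-time reduction to a problem in PPAD. In particular, working times in $\{0,1,2\}$ suffice for hardness.

\section{Conclusions}

We extended the existence and efficiency theorem of~\cite{SRD} from project salaries to hourly salaries. With rational salaries and suitable tie-breaking, one profile resists all coalitions of total flexibility below $1$, and no larger constant works. When the flexibilities of all agents are summed, the same constant separates a polynomial-time oracle algorithm from NP-hardness.

Two questions remain. We do not know whether a fixed priority order suffices for coalitions of flexibility exactly $1$. Also, Theorem~\ref{thm:lp} needs room for one agent beyond each team, and we do not know whether an SNE can be found efficiently under the sole assumption that every team has flexibility below $1$.

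\appendix

\section{Remaining Proofs}

\subsection{Limits of the Main Theorem}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Let $m\ge2$ and $v=8m$. Agents $1$ and $2$ have minimal salary $1$, and agents $3$ and $4$ have minimal salaries $4m-3$ and $4m+3$. The schedules are
\[
x=(2m,2m,0,0),\qquad y=(0,2m+2,1,0),\qquad z=(2m-2,0,0,1),
\]
so $\delta(N)<2/m$. When agents $3$ and $4$ ask their minimal salaries,
\[
\cost(y,\phi)-\cost(x,\phi)=4m-3+2\phi_2-2m\phi_1,\qquad
\cost(z,\phi)-\cost(x,\phi)=4m+3-2\phi_1-2m\phi_2 ,
\]
and in general these expressions are lower bounds. Let $\phi$ be a stable integer profile, and apply Lemma~\ref{lem:lower}. If $y$ were chosen, then $\phat_1=1$ and $x$ would be cheaper at $\phat$. If $z$ were chosen, then $\phat_2=1$ and $y$ would be cheaper at $\phat$. So $x$ is chosen and both expressions are nonnegative. This leaves $(\phi_1,\phi_2)\in\{(1,1),(1,2)\}$. In the first case agent $2$ can ask $2$ and stay hired, since $x$ still beats $z$ and $\bot$. In the second case agent $1$ can ask $2$ and stay hired, since $x$ still beats $y$ and $\bot$. So no integer profile is stable.

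For the second claim take positive integers $\ell<h$ and a large integer $B$. There are two agents, with minimal salaries $1$ and $(h-\ell)B-\ell$. The schedules are $x=(\ell,1)$ and $y=(h,0)$, and $v=hB$. If $y$ is chosen, then $\phi_1\le B$. Both agents gain if the first asks $B+1$ and the second asks her minimal salary, and only the first is a raiser. So every stable profile hires $x$. Its surplus is $\ell B$, while that of $y$ is $h(B-1)$. The ratio tends to $\ell/h=1-\delta_1$.
\end{proof}

\subsection{Hardness Results}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We use the construction of Section~\ref{sec:above} with $\alpha=2$. It permits an SNE only if the agents in $\calT$ settle on a low total salary. The cheapest equilibrium of a set-system auction is known to be hard to compute~\cite{EGG}. We need a gap, so we reduce directly from \textsc{3-Sat}.

Take a formula with $r$ variables, and an integer $B$ with $B/2-r-1>D$. The set $W$ contains an agent for each of the $2r$ literals, an agent $a_X$ for each variable $X$, and an agent $a_C$ for each clause $C$. All of them have minimal salary $1$. Let $\calQ$ consist of the sets $\{a_X,X,\neg X\}$ for variables $X$, and the sets $\{a_C,\lambda\}$ for clauses $C$ and literals $\lambda\in C$. For each $Q\in\calQ$ add an agent $e_Q$ with minimal salary $|Q|+B$. Put
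\[
\calT=\{W\}\cup\bigl\{(W\setminus Q)\cup\{e_Q\}:Q\in\calQ\bigr\},\qquad \tau=|W|+rB,
\]
and let $F=\tau+\lceil D\rceil+|W|(B+1)+hk+2$. The instance has polynomial size. We show that a satisfiable formula gives an SNE when $y^{1,W}$ comes first, and that an unsatisfiable one gives no SNE for any order. For $i\in W$ write $u_i=\phi_i-1$.

Suppose that the formula is satisfiable. Let the true literals of a satisfying assignment ask $1+B$, and let all other agents ask their minimal salaries. Then $\phi(W)=\tau$ and $u(Q)\le B$ for all $Q\in\calQ$, so $x=y^{1,W}$ is chosen. Every agent of $W$ lies in some $Q$ with $u(Q)=B$, and all schedules $y^{j,W}$ cost the same. Thus $(\phi,x)$ is $0$-tight in the instance with $z$ deleted, where all agents are rigid. By Lemma~\ref{lem:tight}, no profitable deviation leads to an option other than $z$. A profitable deviation that leads to $z$ involves only agents of $K\cup\{e\}$. It leaves $\phi(W)=\tau$, which contradicts Lemma~\ref{lem:gadget}(A). So $\phi$ is an SNE.

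Now suppose that the formula is unsatisfiable and that $\phi$ is an SNE. By Lemma~\ref{lem:lower}, the same schedule $x$ is chosen at $\phi$ and at $\phat$. If $x=z$, then $\phat(W)=|W|\le\tau$, contradicting Lemma~\ref{lem:gadget}(A). So $x=y^{j,T}$ for some $j$ and $T$. Since $\phat_j=1$, comparing $x$ with the schedules $y^{i,T}$ shows that all agents of $K$ ask $1$ in $\phat$. If $T=(W\setminus Q)\cup\{e_Q\}$, then $\phat(Q)=|Q|$ and $y^{j,W}$ is cheaper than $x$ at $\phat$. Hence $T=W$, $P(\phi)=\phi(W)$, and $u(Q)\le B$ for all $Q\in\calQ$. In particular, $x$ costs at most $|W|(B+1)+hk<F-1$.

Every $i\in W$ lies in some $Q$ with $u(Q)\ge B-1$. Otherwise every option without $i$ would cost more than $\cost(x,\phi)+1$, and $i$ could ask $1$ more. Applied to $a_X$, this gives $u(\{a_X,X,\neg X\})\ge B-1$ for every variable $X$. Make $X$ true if and only if $u_X>B/2$. Then every false literal $\lambda$ has $u_\lambda\le B/2$. Some clause $C$ has only false literals, so $u_{a_C}\ge B/2-1$. Therefore
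\[
P(\phi)=\phi(W)\ge|W|+r(B-1)+B/2-1>\tau+D .
\]
The agents of $K$ have payoffs at most $1$, and $e$ has payoff $0$. So Lemma~\ref{lem:gadget}(B) gives a profitable deviation, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
\emph{Membership.} The linear programs in the proof of Theorem~\ref{thm:main}(i) have polynomial size. Their positive optima are therefore at least $2^{-\mathrm{poly}}$, and a number $q$ with polynomially many bits suffices. The labelling in Lemma~\ref{lem:sperner} is computable in polynomial time. Finding a fully labelled cell of Kuhn's triangulation under such a labelling is in PPAD~\cite{Pap,EY}. The cell gives the tuple $(x,y^1,\dots,y^n)$, and solving its linear program gives a $0$-tight pair.

\emph{Hardness.} We reduce from \textsc{Pure-Circuit}, which is PPAD-complete~\cite[Theorem~2.1]{DFHM}. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to give each node a value in $[0,1]$ that satisfies the gates; all values in $(0,1)$ are treated alike. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and if the input is in $\{0,1\}$, both outputs must equal it.

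Write $a^+=\max(a,0)$. We replace a NOR gate with inputs $u,u'$ and output $w$ by the equation $t_w=(1-t_u-t_{u'})^+$. We replace a PURIFY gate with input $u$ and outputs $w,w'$ by
\[
t_p=(1-t_u-t_u)^+,\quad t_w=(1-t_p)^+,\quad t_{p'}=(1-t_u)^+,\quad t_{w'}=(1-t_{p'}-t_{p'})^+ ,
\]
where $p$ and $p'$ are new nodes. These equations give $t_w=\min(1,2t_u)$ and $t_{w'}=(2t_u-1)^+$. So every solution of the system solves the circuit. Equations of this form also describe public goods games in directed networks, for which Papadimitriou and Peng~\cite{PP} proved PPAD-hardness. It remains to enforce them in an auction.

For each node create a group of $2m$ agents with minimal salary $1$, and let $W$ be the union of the groups. For each group form a set of agents that contains, for each term subtracted in the node's equation, $m$ agents from that term's group (all $2m$ if the term appears twice). For an agent $i$ of the group, call this set $I(i)$. Note that $i\notin I(i)$. The budget is $v=3m|W|+1$, and the schedules are as follows.
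\begin{itemize}
\item In $x$, every agent of $W$ works $m$ hours.
\item For $i\in W$, the schedule $y^i$ is obtained from $x$ by removing $i$, reducing each agent of $I(i)$ to $m-1$ hours, and adding one hour of a new agent with minimal salary $2m+3|I(i)|$.
\item For each $Q\subseteq W$ that is a singleton or one of the sets $I(i)$, the schedule $z^Q$ is obtained from $x$ by removing $Q$ and adding one hour of a new agent with minimal salary $3m|Q|$.
\end{itemize}
No working time exceeds $m$, and no flexibility exceeds $1/m$.

Let $\phi$ be stable for some order, and put $t_i=3-\phat_i$ for $i\in W$. Then
\begin{equation}\label{eq:ppad}
\cost(z^Q,\phat)-\cost(x,\phat)\ge m\,t(Q),\qquad \cost(y^i,\phat)-\cost(x,\phat)\ge m(t_i-1)+t(I(i)),
\end{equation}
with equality for every schedule that is not chosen. By Lemma~\ref{lem:lower}, the chosen option is a schedule of minimum cost at $\phat$. It is not $z^Q$, because then $t_i=2$ on $Q$ and $x$ would be cheaper. It is not $y^i$ either. Indeed, then $t_i=2$, and
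\[
m+t(I(i))>\min\{0,\;m\,t(I(i))\},
\]
so $x$ or $z^{I(i)}$ would be cheaper.

Thus $x$ is chosen, and all right-hand sides in~\eqref{eq:ppad} are nonnegative. This gives $t_i\ge0$ and $t_i\ge1-t(I(i))/m$ for all $i\in W$, and also $\cost(x,\phi)<v$. For each $i\in W$, some option without $i$ costs the same as $x$ at $\phat$; otherwise $i$ could raise her salary slightly and stay hired. If this option is $z^Q$ with $i\in Q$, then $t(Q)=0$ and so $t_i=0$. If it is $y^i$, then $t_i=1-t(I(i))/m$. In both cases
\[
t_i=\bigl(1-t(I(i))/m\bigr)^+ .
\]
So all agents of one group have the same value, and these common values solve the system.
\end{proof}

\end{document}
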